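# The Loss of Eventual Discounting Is Summable over All Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Eventual discounting turns a linear temporal logic (LTL) task into a value function that reinforcement learning can optimize. Voloshin, Verma and Yue (2023) proved that its maximizer loses at most $2m\log(1/\gamma)$ in satisfaction probability, where $m$ bounds the mean number of accepting visits on failing runs. At horizon $H=1/(1-\gamma)$ this is about $2m/H$. We strengthen the guarantee in two ways, without changing the reward. First, we bound the losses at all horizons jointly. If the bound $m$ holds from every initial state, the losses at $H=2,3,\ldots$ add up to less than $2\lceil m\rceil$, and the loss is $o(1-\gamma)$. Integrability exactly characterizes the rates that can then occur. Second, we answer their question about compactness and continuity. For unrestricted policies, compactness and setwise continuity give a summable loss even when $m=\infty$. Under weak continuity, or for a compact restricted policy class, the loss can stay near one for every $\gamma$.

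## 1. Introduction

An LTL task concerns an infinite run, so a learner generally never observes whether it has succeeded. The usual remedy is to optimize a surrogate reward. Eventual discounting pays one unit for each visit to an accepting automaton state, and discounts only at those visits. We study its *loss*: the satisfaction probability given up by a policy that maximizes this surrogate.

Outside finite MDPs, the best bound we know is Theorem 4.2 of Voloshin et al. (2023). It is linear in $1-\gamma$, and its constant $m$ can be infinite in a three-state MDP. Its authors ask whether compactness and continuity could replace the finiteness of $m$.

**Our contributions.** The earlier proof bounds the loss by the error in the value, which is typically of order $1-\gamma$. We compare maximizers at different horizons instead. The resulting inequality (Theorem 4.3) contains a sharpened form of the earlier theorem as its one-term case. The table lists its consequences, with $p^*$ the optimal satisfaction probability and $\kappa\approx0.2984$.

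| Hypothesis | Quantity | Earlier bound | This paper |
|---|---|---|---|
| $m<\infty$ | loss at one $\gamma$ | $2m\log(1/\gamma)$ | $(1-\gamma)m$, sharp constant |
| $m<\infty$ | total loss over $H=2,\ldots,K$ | $2m\log K$ | $(\kappa(1-p^*)+o(1))\,m\log K$, sharp |
| $m$ valid from every state | total loss over $H=2,\ldots,K$ | $2m\log K$ | $2\lceil m\rceil-1$ |
| compact, setwise continuous, unrestricted policies | loss as $\gamma\to1$ | can be vacuous | summable and $o(1-\gamma)$, sharp |

In the last row, compactness and continuity are needed only on a region to which the task forces the agent to return.

## 2. Preliminaries

### 2.1 Running Example

Fix $q\in(0,1)$. There are three states, `start`, `safe` and `lose`, and the action is a number $\theta\in[0,1]$. From `start` the agent reaches `safe` with probability $q+(1-q)\theta$. From `safe` it stays with probability $1-\theta^2$. All remaining probability goes to the absorbing state `lose`. The task is to visit `safe` infinitely often.

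A policy that plays $1$ at `start` and $\theta>0$ at `safe` fails almost surely, after $1/\theta^2$ visits on average. Hence $m=\infty$, although the model is compact and continuous.

### 2.2 Labelled MDPs

An MDP has standard Borel state and action spaces $S$ and $A$, a Borel kernel $P(\cdot\mid s,a)$, an initial distribution, and a Borel labelling of states by atomic propositions. Unless stated otherwise, policies may be randomized and history dependent, and are universally measurable.

Section 5 uses two published facts. Both concern Borel MDPs with nonnegative Borel rewards and bounded optimal expected total reward.

**Fact 2.1** (Bertsekas & Shreve, 1978, Corollary 9.4.1 and Proposition 9.20). The optimal value is a universally measurable function of the initial state. For each $\xi>0$, a single policy is $\xi$-optimal from all initial states.

**Fact 2.2** (Blackwell, 1967). For a fixed initial distribution, the supremum of the value over Borel deterministic stationary policies equals its supremum over all policies.

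### 2.3 LTL Satisfaction

We represent the formula by a limit-deterministic Büchi automaton (Sickert et al., 2016), run alongside the MDP. The product state is $z_t=(s_t,b_t)$. An MDP action draws $s_{t+1}$, and the automaton reads its label. A jump action changes only $b_t$. The automaton is finite, and no jumps are available once an accepting state has been reached.

An *accepting visit* is a time at which $b_t$ is accepting. Let $N\in\{0,1,\ldots,\infty\}$ be the number of accepting visits. Following Voloshin et al., a run satisfies the task when $N=\infty$.

All our examples use the formula $GFy$, for which $N$ counts visits to states labelled $y$. In these examples, `win` is absorbing and labelled $y$, `lose` is absorbing and unlabelled, and the initial state `start` is unlabelled.

## 3. Problem Formulation

Let $\Pi$ be any nonempty class of policies on the product. Define
$$p(\pi)=\mathbb P_\pi[N=\infty],\qquad p^*=\sup_{\pi\in\Pi}p(\pi),\qquad \Delta(\pi)=p^*-p(\pi).$$
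We call $\Delta(\pi)$ the loss of $\pi$. A *horizon* is a number $H>1$, and its discount is $\gamma=1-1/H$. The eventually discounted value is
$$V_\pi(H)=\mathbb E_\pi\Big[\sum_{n=1}^{N}\gamma^{n-1}\Big]=H\,\mathbb E_\pi[1-\gamma^N],\qquad \gamma^\infty=0 .$$
This is also the expected number of accepting visits when the process is stopped with probability $1-\gamma$ after each of them (Hahn et al., 2020). Facts 2.1 and 2.2 therefore apply to it.

A policy $\pi\in\Pi$ is *$e$-optimal at $H$* if $V_\pi(H)\ge\sup_{\pi'\in\Pi}V_{\pi'}(H)-e$. It is a *maximizer* if this holds with $e=0$.

Put $O_\pi=\mathbb E_\pi[N\mid N<\infty]$, with $O_\pi=0$ when $p(\pi)=1$. The theorem of Voloshin et al. states that a maximizer $\pi^*_\gamma$ satisfies
$$\Delta(\pi_\gamma^*)\le 2\log(1/\gamma)\sup_{\pi\in\Pi}O_\pi. \tag{1}$$

We will control the worst loss from a given horizon onward:
$$D(x)=\sup\{\Delta(\pi):\pi\text{ is a maximizer at some horizon }H\ge x\},\qquad x>0,$$
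with $\sup\varnothing=0$. The function $D$ is nonincreasing.

## 4. Summing the Loss over Horizons

Define
$$T_\pi(n)=\mathbb P_\pi[n\le N<\infty],\qquad M=\sum_{n\ge1}\ \sup_{\pi\in\Pi^*}T_\pi(n),$$
where $\Pi^*$ is the set of policies that are maximizers at some horizon.

**Intuition.** A maximizer accepts a loss only in exchange for reward collected on failing runs. The cost of a given loss grows linearly with $H$, while the reward from failing runs stays bounded. A policy with a smaller loss can be beaten at an earlier horizon only by one that collects more of this reward. As the horizon grows, successive maximizers therefore draw on a single finite budget.

### 4.1 Analysis of the Maximizers

**Lemma 4.1.** For every policy,
$$V_\pi(H)=Hp(\pi)+h_\pi(H),\qquad\text{where}\quad h_\pi(H)=\sum_{n\ge1}\gamma^{n-1}T_\pi(n)\le(1-p(\pi))\,O_\pi .$$

*Proof.* Runs with $N=\infty$ earn $H$. On the other runs, the term $\gamma^{n-1}$ is earned exactly when $n\le N$. Finally, $\sum_nT_\pi(n)=\mathbb E_\pi[N;N<\infty]=(1-p(\pi))O_\pi$. ∎

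The next lemma applies the be-the-leader argument of online learning (Kalai & Vempala, 2005), with the horizon in the role of time. Set $H_0=0$ and $V_\pi(0)=h_\pi(0)=0$.

**Lemma 4.2.** Let $1<H_1<\cdots<H_K$, and let $\pi_k$ be $e_k$-optimal at $H_k$. Then
$$\sum_{k=1}^K(H_k-H_{k-1})\,\Delta(\pi_k)\le\sum_{k=1}^K\big[h_{\pi_k}(H_k)-h_{\pi_k}(H_{k-1})\big]+\sum_{k=1}^Ke_k .$$

*Proof.* By Lemma 4.1,
$$H_Kp^*\le\sup_{\pi\in\Pi} V_\pi(H_K)\le V_{\pi_K}(H_K)+e_K.$$
For $k\ge2$, the near-optimality of $\pi_{k-1}$ gives
$$0\le V_{\pi_{k-1}}(H_{k-1})-V_{\pi_k}(H_{k-1})+e_{k-1}.$$
Adding these $K$ inequalities yields
$$H_Kp^*\le\sum_{k=1}^K\big[V_{\pi_k}(H_k)-V_{\pi_k}(H_{k-1})\big]+\sum_{k=1}^Ke_k .$$
Substitute Lemma 4.1 on the right, and write $H_K=\sum_k(H_k-H_{k-1})$ on the left. ∎

**Theorem 4.3 (Summable loss).** The following hold for every MDP and policy class.

(i) In the setting of Lemma 4.2, with $\gamma_k=1-1/H_k$,
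$$\sum_{k=1}^K(H_k-H_{k-1})\,\Delta(\pi_k)\le\sum_{n\ge1}\gamma_K^{\,n-1}\max_kT_{\pi_k}(n)+\sum_{k=1}^Ke_k. \tag{2}$$

(ii) We have
$$\int_0^\infty D(x)\,dx\le M. \tag{3}$$
In particular, if $M<\infty$, then $\sum_{H=1}^\infty D(H)\le M$ and $D(H)=o(1/H)$. Thus $\Delta(\pi^*_\gamma)=o(1-\gamma)$, uniformly over the choice of maximizers.

*Proof.* (i) Expand the $k$th bracket of Lemma 4.2. The coefficient of $T_{\pi_k}(n)$ is $\gamma_1^{n-1}$ for $k=1$, and $\gamma_k^{n-1}-\gamma_{k-1}^{n-1}$ for $k\ge2$. These coefficients are nonnegative, and their sum over $k$ is $\gamma_K^{n-1}$.

(ii) Let $Q$ be a finite set of pairs $(H,\pi)$ in which $\pi$ is a maximizer at $H$. Define $D_Q$ like $D$, using only pairs in $Q$.

Repeatedly discard a pair if another remaining pair has horizon and loss at least as large. This does not change $D_Q$. The remaining pairs have horizons $H_1<\cdots<H_K$ and decreasing losses, so (2) gives
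$$\int_0^\infty D_Q=\sum_k(H_k-H_{k-1})\Delta(\pi_k)\le M.$$

Choose countably many pairs that realize the supremum defining $D(x)$ at every positive rational $x$. Exhaust them by increasing finite sets $Q$. The increasing limit of the functions $D_Q$ is nonincreasing and agrees with $D$ on the rationals, hence almost everywhere. Monotone convergence proves (3).

Since $D$ is nonincreasing, $D(H)\le\int_{H-1}^HD$ and $HD(H)\le2\int_{H/2}^\infty D$. These give the last two claims. ∎

These proofs use only the fact that each policy determines a law of $N$ on $\{0,1,\ldots,\infty\}$. In Section 5 we apply them to a modified count.

**Corollary 4.4.** Every maximizer satisfies $\Delta(\pi^*_\gamma)\le(1-\gamma)\,O_{\pi^*_\gamma}$. For each $\gamma$, equality with positive loss is possible.

*Proof.* Take $K=1$ in (2) and use Lemma 4.1. For equality, let one action produce exactly one accepting visit. Let a second lead to `win` with probability $1-\gamma$, and to `lose` otherwise. Both have value $1$, and the first has loss $1-\gamma$. ∎

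This bound is at most half of (1) and involves no supremum over $\Pi$.

**Corollary 4.5.** Let $\Pi$ consist of stationary policies. Suppose an integer $m\ge1$ bounds $O_\pi$ for every $\pi\in\Pi^*$ and every initial product state. Then $M\le2m-1$.

*Proof.* Fix $\pi\in\Pi^*$ and let
$$R(n)=\sum_{j\ge n}T_\pi(j)=\mathbb E_\pi[N-n+1;\ n\le N<\infty].$$
The strong Markov property at the $n$th accepting visit gives $R(n)\le mT_\pi(n)$. Hence $R(1)\le m$ and $R(n+1)=R(n)-T_\pi(n)\le(1-1/m)R(n)$. Since $T_\pi$ is nonincreasing,
$$m\,T_\pi(n+m-1)\le R(n)\le m(1-1/m)^{n-1}.$$
The terms of $M$ with index at least $m$ therefore sum to at most $m$. Each of the other $m-1$ terms is at most one. ∎

### 4.2 Sharpness

Inequality (3) identifies exactly which rates are possible. The construction below is modelled on Myerson's (1981) payment formula.

**Theorem 4.6 (Every integrable rate occurs).** Let $f:[1,\infty)\to[0,\infty)$ be continuous and nonincreasing, with $I=f(1)+\int_1^\infty f\le1$. There is a four-state MDP, with a compact interval of actions and continuous transition probabilities, that has the following properties when $\Pi$ is the class of all policies. Maximizers exist at every horizon $H$, each of them has loss exactly $f(H)$, and $\int_0^\infty D=M=I$.

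*Proof.* The actions are $u\in[1,\infty]$. Put
$$t(u)=uf(u)+\int_u^\infty f,\qquad f(\infty)=t(\infty)=0.$$
Both functions are continuous on $[1,\infty]$, because monotonicity and integrability give $uf(u)\to0$.

At `start`, action $u$ leads to `win` with probability $f(1)-f(u)$. With probability $t(u)$ it leads to a state labelled $y$ whose only successor is `lose`. Otherwise it leads directly to `lose`. The first two probabilities sum to $f(1)+(u-1)f(u)+\int_u^\infty f\le I$, so the model is valid.

Here $p^*=f(1)$, action $u$ has loss $f(u)$, and
$$V_u(H)=H\big(f(1)-f(u)\big)+t(u)=Hf(1)+\int_H^\infty f-\int_H^u\big(f(x)-f(u)\big)\,dx .$$
The last, oriented, integral is nonnegative whether $u\ge H$ or $u<H$. It vanishes exactly when $f(u)=f(H)$. So $u=H$ is a maximizer, and every maximizer, randomized or not, has loss $f(H)$.

It follows that $\int_0^\infty D=I$. Also $T_\pi(1)\le I$ and $T_\pi(n)=0$ for $n\ge2$, so $M\le I$. Equality follows from (3). ∎

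Some hypothesis beyond that of (1) is needed for summability. Under that hypothesis alone we can determine the exact growth of the total loss. Let
$$\psi(x)=1-(1+x)e^{-x},\qquad \kappa=\max_{x>0}\frac{\psi(x)}{x}\approx0.2984,$$
and let $x_*$ attain the maximum.

**Theorem 4.7.** Suppose $m=\sup_{\pi\in\Pi}O_\pi<\infty$, and let $\pi_H$ be a maximizer at each integer $H\ge2$. Then
$$\limsup_{K\to\infty}\frac1{\log K}\sum_{H=2}^K\Delta(\pi_H)\le\kappa(1-p^*)m .$$
For every $m>0$ and $p^*\in(0,1)$, there is a countable MDP with these parameters in which $H\Delta(\pi_H)\to\kappa(1-p^*)m$ for every choice of maximizers.

*Proof.* Write $\lambda=\log(1/\gamma)$, so that $\lambda\le1/(H-1)$. For each integer $n\ge0$,
$$\frac{d}{dH}\,H(1-\gamma^n)=1-\gamma^n-n(1-\gamma)\gamma^{n-1}=\mathbb P[\mathrm{Bin}(n,1-\gamma)\ge2].$$
A Bernoulli$(1-\gamma)$ variable has the law of $\min\{1,\mathrm{Poisson}(\lambda)\}$. The derivative is therefore at most $\psi(n\lambda)\le\kappa n\lambda$. Integrating over $[H-1,H]$ and averaging over failing runs gives, for $H\ge3$,
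$$h_\pi(H)-h_\pi(H-1)\le\frac{\kappa(1-p(\pi))\,m}{H-2}.$$
Corollary 4.4 gives $1-p(\pi_H)\le1-p^*+m/H$. By Lemma 4.2,
$$\sum_{H=2}^K\Delta(\pi_H)\le m+\kappa m\sum_{H=3}^K\frac{1-p^*+m/H}{H-2}=\kappa(1-p^*)m\log K+O(1).$$

For the example, put $a=(1-p^*)m$ and $b=\psi(x_*)$, and allow all policies. Action $n\ge n_0$ leads to `win` with probability $p^*-ab/n$. With probability $a/n$ it leads to a path of $n$ states labelled $y$, followed by `lose`. Otherwise it leads to `lose`. Choose $n_0$ large enough that these are valid probabilities.

The supremum of the satisfaction probabilities is $p^*$. Every policy has $\mathbb E[N;N<\infty]=a$, so $\sup_\pi O_\pi=m$. Moreover,
$$\frac{V_n(H)}H=p^*+a\lambda\,g(n\lambda),\qquad g(x)=\frac{1-b-e^{-x}}x,\qquad g'(x)=\frac{b-\psi(x)}{x^2}.$$
Since $\psi$ is strictly increasing, $g$ strictly increases up to $x_*$ and strictly decreases afterwards. Maximizers therefore exist, and for large $H$ they use only actions with $|n-x_*/\lambda|<1$. Action $n$ has loss $ab/n$, and $H\lambda\to1$. Hence $H\Delta(\pi_H)\to ab/x_*=\kappa a$. ∎

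### 4.3 Interpretation

**The bad news.** At any single prescribed discount, some MDP has a loss of order $1-\gamma$. The faster rate describes a fixed problem as $\gamma$ varies. Theorem 4.7 also shows that bounding $O_\pi$ from the initial distribution alone does not rule out a linear rate.

**The good news.** When $0<M<\infty$, a linear bound can be nearly tight at only a few scales. By (3), at most $2/\delta$ integers $j\ge1$ satisfy $D(2^j)\ge\delta M/2^j$. An agent that runs one episode with a maximizer at each horizon $2,3,\ldots$ incurs at most $M$ excess failures in expectation over its whole lifetime.

Together, Theorems 4.3 and 4.6 give a characterization. A continuous nonincreasing function $f\ge0$ is, up to a positive constant factor, the loss curve of a problem with $M<\infty$ if and only if it is integrable.

## 5. Compactness and Continuity

We now derive $M<\infty$ from the dynamics, with no assumption on $O_\pi$. In Section 5.1, $\Pi$ is the class of all policies. By Fact 2.2, a maximizer among all stationary policies is also a maximizer in this class, so it is covered too.

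**Assumption 5.1.** There are a Borel set $C\subseteq S$ and an integer $d\ge1$ with the following properties.

* **(Return)** From any initial product state, every segment of a run that contains $d$ accepting visits also contains a time with $s_t\in C$.
* **(Noise)** Whenever universally measurable sets $E_j\subseteq S$ decrease to $\varnothing$, some $j$ satisfies $\sup_{s\in C,\,a\in A}P(E_j\mid s,a)<1$.

(Return) always holds with $C=S$ and $d=1$. (Noise) is a version of Doeblin's classical condition, imposed only on $C$. It holds whenever $S$ is finite, so it covers the running example.

### 5.1 Analysis

Define
$$w(z)=\inf_\pi\mathbb E^\pi_z[2^{-N}],\qquad Z_0=\{z:w(z)=0\}.$$
By Fact 2.1 at $\gamma=1/2$, the function $w$ is universally measurable. The same fact and the inequality $\mathbb P[N<n]\le2^n\mathbb E[2^{-N}]$ give the following.

> $(\star)$ For every $n\ge1$ and $\xi>0$, a single policy has $\mathbb P_z[N\ge n]\ge1-\xi$ for all $z\in Z_0$.

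Let $\sigma=\inf\{t\ge0:z_t\in Z_0\}$, and let $N^-$ count the accepting visits strictly before $\sigma$.

**Lemma 5.2.** Under Assumption 5.1 there are an integer $\ell\ge1$ and $\beta>0$ such that
$$\mathbb P_z^\pi[N^->i\ell]\le(1-\beta)^i\qquad\text{for all }z,\ \pi\text{ and integers }i\ge0.$$

*Proof.* Let
$$E_j=\{s:0<w(s,b)<2^{-j}\text{ for some automaton state }b\}.$$
These sets decrease to $\varnothing$ because the automaton is finite. By (Noise), fix $j$ and $c\in(0,1]$ with $P(E_j\mid s,a)\le1-c$ on $C\times A$.

If $w(z)\ge2^{-j}$, then every policy satisfies $2^{-j}\le\mathbb P_z[N\le j]+2^{-j-1}$. Thus
$$\mathbb P_z[N\le j]\ge2^{-j-1}. \tag{4}$$

Put $\ell=d+j$ and $\beta=c\,2^{-j-1}$. Start at an accepting state, so that no jumps occur, and let $\rho$ be the first time with $s_\rho\in C$. If $\rho=\infty$, then $N<d$ by (Return).

If $\rho<\infty$, at most $d$ accepting visits occur up to and including time $\rho$. Given the history up to $\rho$, we have $s_{\rho+1}\notin E_j$ with probability at least $c$. On that event there are two cases.

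* If $z_{\rho+1}\in Z_0$, then $N^-\le d$.
* Otherwise $w(z_{\rho+1})\ge2^{-j}$, and (4) gives $N\le d+j$ with conditional probability at least $2^{-j-1}$.

So $\mathbb P[N^-\le\ell]\ge\beta$ from every accepting state, under every policy.

Now take any initial state. The event $\{N^->i\ell\}$ says that accepting visit number $i\ell+1$ occurs before $\sigma$. Conditioning on the history at that visit gives $\mathbb P[N^->(i+1)\ell]\le(1-\beta)\,\mathbb P[N^->i\ell]$. ∎

**Theorem 5.3.** Under Assumption 5.1, the following hold for every initial distribution, with $M_0=\ell/\beta$.

(i) $M\le M_0$. Hence $\int_0^\infty D\le M_0$, and maximizers have loss $o(1-\gamma)$.

(ii) Let $1<H_1<\cdots<H_K$, and let $\pi_k$ be $e_k$-optimal at $H_k$, with $e_k>0$. There are policies $\pi'_k$, each agreeing with $\pi_k$ before time $\sigma$, such that
$$\sum_{k}(H_k-H_{k-1})\,\Delta(\pi'_k)\le M_0+2\sum_ke_k .$$

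Part (ii) applies even when maximizers do not exist.

*Proof.* Lemma 5.2 gives
$$\sum_{n\ge1}\sup_\pi\mathbb P_\pi[N^-\ge n]\le\ell\sum_{i\ge0}(1-\beta)^i=M_0. \tag{5}$$
Set $\tilde N=\infty$ if $\sigma<\infty$, and $\tilde N=N$ otherwise. Define $\tilde V,\tilde p,\tilde T$ from $\tilde N$ as $V,p,T$ were defined from $N$. Then
$$\tilde V_\pi(H)-V_\pi(H)=H\,\mathbb E_\pi[\gamma^N;\ \sigma<\infty]\ge0. \tag{6}$$
Following $\pi$ until $\sigma$ and then the policy in $(\star)$ earns at least $\tilde V_\pi(H)-H(\xi+\gamma^n)$. Since $n$ and $\xi$ are arbitrary,
$$\sup_\pi\tilde V_\pi(H)=\sup_\pi V_\pi(H). \tag{7}$$

(i) For a maximizer, (7) forces the difference in (6) to vanish. So $N=\infty$ almost surely on $\{\sigma<\infty\}$. Almost every failing run therefore has $N=N^-$, and $T_\pi(n)\le\mathbb P_\pi[N^-\ge n]$. Now apply (5) and Theorem 4.3.

(ii) We first show that, for each $\delta>0$, one policy satisfies the task with probability at least $1-\delta$ from all of $Z_0$.

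The policy works in phases. A phase starts in $Z_0$ and runs the policy in $(\star)$. It ends at the first time in $Z_0$ that is strictly later than the phase's first accepting visit. If the phase never ends, then either it has fewer than $n$ accepting visits, or it has at least $n-1$ after the first one without entering $Z_0$. This has probability at most
$$\xi+\sup_{z,\pi}\mathbb P^\pi_z[N^-\ge n-1].$$
By Lemma 5.2 we can choose $n$ and $\xi$ in phase $i\ge1$ to make this at most $\delta2^{-i}$. With probability at least $1-\delta$ all phases end, and then $N=\infty$.

Let $\pi_k'$ follow $\pi_k$ until $\sigma$, and then this policy with $\delta=e_k/H_k$. Since $N^-$ is almost surely finite, $\tilde p(\pi_k)=\mathbb P_{\pi_k}[\sigma<\infty]$. Also $\tilde p\ge p$. Hence
$$\Delta(\pi_k')\le\sup_\pi\tilde p(\pi)-\tilde p(\pi_k)+e_k/H_k .$$
By (6) and (7), $\pi_k$ is $e_k$-optimal for $\tilde V$. Moreover $\tilde T_\pi(n)\le\mathbb P_\pi[N^-\ge n]$. Multiply the last display by $H_k-H_{k-1}\le H_k$ and sum over $k$. Inequality (2) for $\tilde N$, together with (5), proves the claim. ∎

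**Corollary 5.4 (Compactness and setwise continuity suffice).** Suppose (Return) holds. Then Theorem 5.3 applies in each of the following cases.

(a) $C$ and $A$ are compact metric spaces, and $(s,a)\mapsto P(E\mid s,a)$ is continuous on $C\times A$ for every Borel set $E$.

(b) $S=\mathbb R^n$, and for $s\in C$ the next state is $F(s,a)+\zeta$. Here $F$ is bounded and Borel on $C\times A$, and $\zeta$ is independent noise with a fixed density.

*Proof.* (a) Suppose (Noise) fails for a sequence $E_j$. Choose $(s_j,a_j)\in C\times A$ whose transition laws satisfy $\mu_j(E_j)\ge1/2$. Along a subsequence the pairs converge, so $\mu_j$ converges on every Borel set to a probability measure $\mu$.

Each $E_i$ agrees with a Borel set up to a null set of $\mu+\sum_j2^{-j}\mu_j$. Along the subsequence we therefore have $\mu(E_i)=\lim_j\mu_j(E_i)\ge1/2$ for every $i$. This contradicts $E_i\downarrow\varnothing$.

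(b) The transition laws are translates of one density by vectors in a compact ball. Translation is continuous in $L^1$, so the same subsequence argument applies. ∎

For example, both Flatworld tasks of Voloshin et al. force a return to the bounded yellow zone. After adding noise with any density, case (b) applies to them, although the state space is unbounded.

**Corollary 5.5.** Suppose $S$ is finite, and the action set and transition probabilities are semialgebraic. There are $\alpha>0$ and $c<\infty$ such that every deterministic stationary maximizer at discount $\gamma$ has loss at most $c(1-\gamma)^{1+\alpha}$.

*Proof.* Deterministic stationary policies form a semialgebraic set. Partition it according to the graph of the induced Markov chain. On each part, $p(\pi)$ and $V_\pi(H)/H$ are reachability probabilities in finite chains with fixed graphs. They are thus rational functions of $H$ and the transition probabilities.

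Let $D_0$ be defined like $D$, using only these policies. By the Tarski–Seidenberg theorem, $D_0$ is semialgebraic. A nonnegative semialgebraic function is either eventually zero or asymptotic to $c'x^r$, with $c'>0$ and $r$ rational (Puiseux expansion). Since $D_0\le D$ is integrable, the second case requires $r<-1$. Since $D_0\le1$, enlarging $c$ extends the bound to all horizons. ∎

### 5.2 Limits of the Guarantee

The other natural readings of "compact and continuous" give no guarantee.

**Proposition 5.6.** For each $q\in(0,1)$, each of the following settings has an instance in which maximizers exist at every horizon and all have loss $q$.

(a) A three-state MDP with polynomial transition probabilities and a compact one-parameter class $\Pi$.

(b) An MDP with compact state and action spaces and a weakly continuous kernel, where $\Pi$ is the class of all policies.

*Proof.* (a) In the running example, let $\Pi$ consist of the policies that play the same $\theta$ everywhere. Then $p(0)=q$, while $p(\theta)=0$ for $\theta>0$. Summing a geometric series gives
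$$\frac{V_\theta(H)}H=\big(q+(1-q)\theta\big)\frac{1-\gamma}{1-\gamma+\gamma\theta^2}.$$
This is continuous on $[0,1]$ and has derivative $1-q>0$ at zero. Its maximum is attained, and only at points $\theta>0$.

(b) Replace `safe` by the interval $[0,1]$, labelled $y$. At `start`, action $\theta$ leads to the point $\theta$ with probability $q+(1-q)\theta$. At a point $x$, the agent stays with probability $1-x^2$, whatever it plays. All remaining probability goes to `lose`.

The kernel is weakly continuous. A policy amounts to a distribution over the first action $\theta$, whose value is as in (a). Every maximizer thus gives $\theta=0$ probability zero. ∎

Condition (Noise) also cannot be weakened as a condition on the family of transition laws.

**Proposition 5.7.** Let $\mathcal K$ be a family of probability measures on a standard Borel space $X$. Suppose universally measurable sets $E_j\downarrow\varnothing$ satisfy $\sup_{\mu\in\mathcal K}\mu(E_j)=1$ for all $j$. Then for every $\delta\in(0,1/2)$ there is an MDP satisfying (Return) in which:

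* all transition laws out of $C$, apart from that of `win`, belong to $\mathcal K$;
* at every horizon, maximizers over all policies exist, and each has loss at least $1-2\delta$.

*Proof.* Inductively choose $j_1<j_2<\cdots$ and $\mu_i\in\mathcal K$ with $\mu_i(E_{j_i}\setminus E_{j_{i+1}})>1-\delta/(4i)$. Take Borel subsets $X_i$ of these differences with the same $\mu_i$-measure. They are disjoint.

Leave $X$ unlabelled. Add `start`, `win`, `lose`, and states $c_1,c_2,\ldots$ labelled $y$. Let $C$ be the set of states labelled $y$, so that (Return) holds with $d=2$. The transitions are as follows, with all remaining probability going to `lose`.

* At `start`, action $0$ leads to `win` with probability $1-\delta$.
* At `start`, action $i\ge1$ leads to $c_i$ with probability $q_i=1-\delta+\delta/\sqrt i$.
* From $c_i$, the next state has law $\mu_i$.
* From $X_i$, the agent moves to $c_i$ with probability $1-1/(2i)$.

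A two-step round from $c_i$ returns to $c_i$ with probability at least $1-1/i$. It ends in `lose` with probability at least $1/(4i)$, and at another $c_j$ with probability at most $\delta/(4i)$. Hence action $i\ge1$ satisfies the task with probability at most $\delta$.

Starting from $c_i$, the count $N$ is at least a geometric variable on $\{1,2,\ldots\}$ with parameter at most $1/i$. So $\mathbb E[\gamma^N]\le H/i$, and
$$q_i-H/i\le V_i(H)/H\le q_i .$$
These normalized values exceed $V_0(H)/H=1-\delta$ for large $i$, and they converge to $1-\delta$. The maximum is therefore attained, and never at action $0$. Since $p^*=1-\delta$, the loss is at least $1-2\delta$. ∎

## 6. Related Work

**Eventual discounting.** The closest result is Theorem 4.2 of Voloshin et al. (2023), stated above as (1). The question about compactness and continuity is raised in their Section 4.2. Jackermeier and Abate (2025) extend (1) to distributions over formulas, with the same constant and rate. Theorem 4.3 covers that setting as well, because it depends only on the law of $N$.

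**Finite MDPs.** The same surrogate appears in Hahn et al. (2020), who show that its maximizers are exactly optimal in a finite MDP once $\gamma$ is close enough to one. Bozkurt et al. (2020) prove a corresponding statement with two discounts. Perez et al. (2024) and Le et al. (2024) give learning guarantees for finite MDPs. Our rate results concern infinite state or action spaces, where Theorem 4.6 shows that exact optimality can fail at every discount.

**General state spaces.** Maitra and Sudderth (1996) study limsup payoffs, which include Büchi objectives, through transfinite iteration. Abate et al. (2026) obtain supermartingale certificates from the value functions of policies that already succeed almost surely. Neither work addresses the rate at which the loss of surrogate maximizers vanishes.

**Techniques.** The be-the-leader argument is due to earlier work (Kalai & Vempala, 2005). Its continuous counterpart is the envelope formula (Myerson, 1981; Milgrom & Segal, 2002). The passage from bounded conditional means to geometric tails in Corollary 4.5 is a standard argument in the style of Khasminskii's lemma. To our knowledge, the summability of the loss, the characterization of its rates and the constant $\kappa$ are new.

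## 7. Discussion

When $M<\infty$, the policy selected by eventual discounting is more accurate than a first-order analysis of its value suggests. Its loss is integrable in the horizon, and no stronger decay holds in general. Noise on a region that the task must revisit is enough to ensure this, even when $\sup_\pi O_\pi$ is infinite.

These guarantees concern the optimization problem and give no sample complexity. The constant $M_0$ depends on the dynamics, and Theorem 5.3(ii) uses the set $Z_0$, which a learner would have to identify. Restricted policy classes also need their own control of $M$, as Proposition 5.6(a) shows. It remains open which practical parametrizations provide it.
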